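# On Lower Bounds for the Number of Orientation-Preserving Steps in the Minimization of Barrier Grid Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lower bounds are proved for the number of iterations needed to minimize barrier functionals of finite deformation elasticity and grid optimization on simplicial grids with fixed connectivity and fixed boundary nodes. The bounds hold on specially constructed grids for every method that moves the nodes along straight segments on which no cell degenerates, whatever its preconditioner and step size. For Garanzha's functional in two and three dimensions, the worst-case number of steps grows as a power of the initial energy. The supremum of the exponent over all grids is exactly 1/2 for general steps, 1 for rank-one steps, and 2 for rank-one steps along which the energy does not increase. For the neo-Hookean functional with a logarithmic barrier, we construct quasi-uniform grids of the cube with $M$ cells and identity boundary data on which exponentially many steps in $M$ are needed to reduce the gradient norm to 1, although the initial energy is arbitrarily close to the minimum.

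**Keywords:** barrier functionals, finite deformation elasticity, grid optimization, line search, rank-one convexity, lower complexity bounds.

## 1. INTRODUCTION

Let a polyhedral domain in $\mathbb R^d$, $d=2$ or $3$, be partitioned into simplices of volumes $v_1,\dots,v_M$, and let the images of all boundary nodes be prescribed. A continuous piecewise affine deformation is then described by the $d$-by-$N$ matrix $R$ of the images of the interior nodes. Denote by $A_i(R)$ its Jacobian matrix on the $i$th cell, and put $J_i=\det A_i$ and $m(R)=\min_i J_i(R)$. The problem is to minimize

$$\Phi(R)=\sum_{i=1}^M v_i\,\varphi(A_i(R))\quad\text{on the feasible set}\quad \mathcal F=\{R:\ m(R)>0\}.\tag{1}$$

The two model densities are the neo-Hookean function

$$\varphi(A)=\tfrac12\|A\|^2-\log\det A\tag{2}$$

and Garanzha's function [2]

$$\varphi(A)=\frac\theta2\Big(\det A+\frac1{\det A}\Big)+(1-\theta)\frac{(\|A\|^2/d)^{d/2}}{\det A},\qquad 0<\theta<1.\tag{3}$$

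Here $\|\cdot\|$ is the Euclidean norm. Both densities attain their minimum at $A=I$.

Garanzha and Kaporin [1] proved that a gradient method with an explicit step size stays in $\mathcal F$ and reaches $\|\nabla\Phi\|\le\varepsilon$. Their bound on the number of steps is proportional to

$$\Phi_0\,\omega(\Phi_0/v)\,\varepsilon^{-2}.\tag{4}$$

Here $\Phi_0$ is the initial energy, $v=\min v_i$, and $\omega(s)$ bounds the Hessian of $\varphi$ near the set $\{\varphi\le s\}$. For (2), the function $\omega$ is exponential, so (4) is exponential in $M$ on quasi-uniform grids. For (3), we have $\omega(s)\ge cs^3$, so (4) is at least of order $\Phi_0^4$ on a fixed grid. Rank-one directions and Newton-type preconditioners are proposed in [1] as improvements. We ask how much of (4) such devices can remove.

We distinguish three nested classes of steps $R\to R'$.

1. *Feasible steps:* the segment $[R,R']$ lies in $\mathcal F$.
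2. *Rank-one steps:* $R,R'\in\mathcal F$ and $\operatorname{rank}(R'-R)\le1$. Each $J_i$ is affine along such a segment, so the step is automatically feasible.
3. *Monotone rank-one steps:* in addition, $\Phi$ does not increase along the segment.

The first class contains the method of [1]. It also contains every Newton or quasi-Newton method whose line search stops before the first inversion, as in [3]. For (2) and (3), the third class contains exact line search in a rank-one direction and every shorter step.

Let $K_j(R,\varepsilon)$ be the least number of steps of class $j$ that lead from $R$ to a point with $\|\nabla\Phi\|\le\varepsilon$. Thus $K_1\le K_2\le K_3$. No restriction is placed on the information or the work used to choose a step.

The main results are as follows.

- For (3) on any fixed grid, $K_1$, $K_2$, $K_3$ with $\varepsilon=1$ are $O(\Phi_0^{1/2})$, $O(\Phi_0)$, $O(\Phi_0^2)$, respectively. None of these exponents can be lowered for all grids, even for identity boundary data on simple polygons or on the cube (Theorems 1 and 2).
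- For (2), there are quasi-uniform grids of the cube with identity boundary data on which $K_1$ is exponential in $M$, for initial energies arbitrarily close to the minimum (Theorem 3). The exponential factor in (4) therefore cannot be removed by any method that takes feasible steps.

The closest earlier results concern the morphing of planar drawings, where steps of the first two classes are called linear and unidirectional morphs. Alamdari et al. [4] showed that a number of steps linear in the number of nodes is sufficient when the boundary is free, and is sometimes necessary. Linearly many rank-one steps also suffice when the boundary is a fixed *convex* polygon [5]. We know of no earlier superlinear lower bound for grids. Theorem 1 shows that, in a nonconvex polygon or in the cube, no bound in terms of the number of nodes exists, even within one component of $\mathcal F$.

The stalling of inversion-free line searches was observed experimentally in [6]. Hinder and Ye [7] proved an exponential lower bound for gradient descent on a logarithmic barrier, but for constant step sizes. The idea of bounding all step rules at once, by counting the segments of a polygonal line confined to a thin set, was used for interior point methods in [8]. Our construction uses edges that turn about fixed boundary nodes and nodes that slide along lines. These devices come from [9–11], where they serve to study the topology of spaces of drawings and the hardness of finding a drawing. Here they are arranged to produce a curved cusp of arbitrarily high order in $\mathcal F$.

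## 2. THE GRID FUNCTIONAL AND ITS FEASIBLE SET

### 2.1. Assumptions on the Density

**Property 1.** The function $\varphi$ is of class $C^2$ and bounded below on $\{\det A>0\}$, its gradient is semialgebraic, and $\varphi(A)\to+\infty$ as $\det A\to+0$ with $A$ bounded.

Functions (2) and (3) have this property. Until Section 3.4, $c$ and $C$ denote positive constants that depend only on the grid, the boundary data, and $\varphi$. We use standard facts on semialgebraic sets from [12].

The set $\mathcal F$ is bounded. Indeed, a feasible deformation has positive local degree at each interior node, so this node lies in the interior of the convex hull of its neighbors. Hence all nodes lie in the convex hull of the boundary nodes. It follows that the sublevel sets of $\Phi$ are compact, and that $\Phi\asymp 1/m$ on $\mathcal F$ for density (3).

The following lemma is a Łojasiewicz-type inequality, proved by the usual argument (cf. [13]).

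**Lemma 1.** *Under Property 1, there is $\sigma>0$ such that $\|\nabla\Phi(R)\|\ge c\,m(R)^{-\sigma}$ whenever $m(R)>0$ is sufficiently small. For (3), one can take $\sigma=1$.*

**Proof.** For small $s>0$, let $g(s)$ be the minimum of $\|\nabla\Phi\|$ on the compact set $\{m=s\}$, and choose a minimizer $R(s)$ semialgebraically. This curve is bounded, so its Puiseux expansion gives $\|R'(s)\|\le Cs^{\sigma_0-1}$ with $\sigma_0>0$. Therefore,

$$\Phi(R(s))\le C+C\int_s^{s_0}g(u)\,u^{\sigma_0-1}du .$$

Near zero, either $g\equiv0$ or $g(s)\sim cs^{-\sigma}$ for a rational $\sigma$. The left-hand side tends to infinity, so the second case holds and $\sigma\ge\sigma_0$. For (3), the left-hand side is at least $c/s$, which forces $\sigma\ge1+\sigma_0$. ∎

### 2.2. A Planar Grid

Fix an integer $\nu\ge3$, and put $n=\nu-1$, $L=2n$, and $\alpha_k=k/\nu$ for $1\le k\le n$. For $\kappa>0$, define $r_k$ by the partial fraction expansion

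$$\frac{\kappa t^n}{\prod_{k}(\alpha_k-t)}=(-1)^n\kappa-2\sum_{k=1}^n\frac{r_k}{\alpha_k-t},\tag{5}$$

and set

$$\beta_k=\frac{\alpha_k(1-\alpha_k)+r_k}{1-\alpha_k+r_k},\qquad b=4n+(-1)^n\kappa+2\sum_{k=1}^n\frac{r_k}{1-\alpha_k}.\tag{6}$$

Each $r_k$ is a nonzero multiple of $\kappa$. We fix $\kappa$ so small that $0<\beta_k<1$ and $b>1$. Note that $\beta_k\ne\alpha_k$. Finally, put

$$p_{2k}=q_{2k-1}=\alpha_k,\qquad q_{2k}=p_{2k-1}=\beta_k .$$

We first draw the grid in an auxiliary $(x,y)$-plane. Its interior nodes are

$$P_j=(2j+u_j,\ y_j),\quad 0\le j\le L,\qquad Q_j=(2j-1+w_j,\ 1+z_j),\quad 1\le j\le L,$$

where $u_j,y_j,w_j,z_j$ are the unknowns. Its boundary nodes are, for $1\le j\le L$,

$$B_j^-=(2j-2+p_j,\,p_j),\qquad B_j^+=(2j-q_j,\,q_j),$$

$$E_j=(2j-\tfrac54,\,1),\qquad F_j=(2j-\tfrac32,\,1),\qquad T_j=(2j-1,\,2),$$

together with

$$E_0=(0,1),\quad F_0=(0,2),\quad E_{L+1}=(2L+b,-1),\quad F_{L+1}=(2L+2b,-2)$$

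and the point $O$ at infinity in the direction $(-1,0)$.

Let $S^*$ be the configuration in which all unknowns vanish. The cells are of two kinds. The *regular* cells are

$$P_{j-1}P_jQ_j,\quad Q_jB_j^+T_j,\quad Q_jT_jF_j,\quad Q_jE_jB_j^-\quad(1\le j\le L),\qquad P_jB_{j+1}^-B_j^+\quad(1\le j<L),$$

$$P_0B_1^-E_0,\qquad P_0F_0O,\qquad P_LOE_{L+1},\qquad P_LF_{L+1}B_L^+ .$$

They are positively oriented at $S^*$; for the last one, this is the condition $b>1$. The *thin* cells degenerate at $S^*$. They are listed below with their oriented areas, up to positive factors.

| Cell | Area function |
|---|---|
| $P_{j-1}Q_jB_j^-$ | $f_j^-=(1-p_j+z_j)(u_{j-1}-y_{j-1})+(p_j-y_{j-1})(w_j-z_j)$ |
| $Q_jP_jB_j^+$ | $f_j^+=-(1-q_j+z_j)(u_j+y_j)-(q_j-y_j)(w_j+z_j)$ |
| $Q_jF_jE_j$ | $z_j$ |
| $P_jP_{j-1}O$ | $y_{j-1}-y_j$ |
| $P_0E_0F_0$ | $-u_0$ |
| $P_LE_{L+1}F_{L+1}$ | $u_L+by_L$ |

In the first four rows, $1\le j\le L$. All these cells form a triangulated disk with the boundary cycle

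$$O,\ E_{L+1},\ F_{L+1},\ \ (B_j^+,\ T_j,\ F_j,\ E_j,\ B_j^-)_{j=L,\dots,1},\ \ E_0,\ F_0 .$$

This cycle is simple. The $j$th chain in parentheses lies in the strip $2j-2<x<2j$ and runs above the triangle $P_{j-1}P_jQ_j$ of $S^*$. Consecutive chains are joined across the notch above $P_j$, below the line $y=1$. The edges at $O$ are the rays $\{y=2,\ x\le0\}$ and $\{y=-1,\ x\le 2L+b\}$, and the edge $F_{L+1}B_L^+$ passes to the right of the latter ray.

Now choose $X>2L+2b$ and apply the projective map $(x,y)\mapsto(x,y)/(X-x)$. It sends $O$ to $(-1,0)$, takes segments to segments, and multiplies oriented areas by positive analytic factors. The boundary cycle becomes the boundary of a bounded simple polygon $\Pi$. From now on, a configuration $S$ means the positions of the interior nodes after this map, and $u_j,y_j,w_j,z_j$ serve as coordinates near $S^*$.

A piecewise affine map of a disk that preserves orientation on each cell and maps the boundary homeomorphically onto $\partial\Pi$ is a homeomorphism onto $\Pi$ (see [14]). Hence every feasible $S$ is a triangulation of $\Pi$. For $\nu=3$, the grid has 41 cells and 9 interior nodes.

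### 2.3. The Cusp of the Feasible Set

Let $a_0$ be the oriented area of the last cell in the table, and let $a_1,\dots,a_\ell$, $\ell=4L+1$, be those of the other thin cells. Put $t=y_L$.

**Lemma 2.** *The functions $t,a_1,\dots,a_\ell$ are analytic coordinates near $S^*$, and*

$$\sum_{i=0}^{\ell}\lambda_i(S)\,a_i(S)=t^\nu\tag{7}$$

*there, with positive analytic functions $\lambda_i$. Let $S^\circ(t)$ be the curve $a_1=\dots=a_\ell=0$. Along it, the nodes $P_0,Q_1,P_1$ have nonzero velocities at $t=0$, and their three tangent lines have no common point in the projective plane.*

**Proof.** Let $g_i$ be the area function in the table that corresponds to $a_i$. The values of $t,g_1,\dots,g_\ell$ determine $u_0$ and all $y_j,z_j$. Then $f_1^-,f_1^+,f_2^-,\dots$ determine $w_1,u_1,w_2,\dots$ in turn, by linear equations with nonzero coefficients. So these functions are coordinates near $S^*$, and the same holds for $t,a_1,\dots,a_\ell$.

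On the curve $S^\circ$, we have $y_j=t$, $z_j=0$, $u_0=0$, and

$$w_j=\frac{(1-p_j)(t-u_{j-1})}{p_j-t},\qquad u_j+t=\rho_j(t)(u_{j-1}-t),\qquad \rho_j(t)=\frac{(1-p_j)(q_j-t)}{(1-q_j)(p_j-t)}.\tag{8}$$

The choice of the parameters gives

$$\rho_{2k-1}\rho_{2k}=1,\qquad \rho_{2k}(t)=1+\frac{r_k}{1-\alpha_k}+\frac{r_k}{\alpha_k-t}.$$

Two applications of (8) yield $u_{2k}=u_{2k-2}-2t(1+\rho_{2k}(t))$. Summing over $k$ and using (5) and (6), we find that

$$g_0(S^\circ(t))=u_L+bt=\frac{\kappa t^\nu}{\prod_k(\alpha_k-t)}.\tag{9}$$

Next, linearize the table at $S^*$ and eliminate $w_j$. To first order,

$$u_j=\rho_j(0)(u_{j-1}-y_{j-1})-y_j-\frac{q_j}{1-q_j}\Big(\frac{f_j^-}{p_j}+\frac{f_j^+}{q_j}+2z_j\Big).$$

Here $\rho_j(0)>0$, and $y_j=\sum_{i>j}(y_{i-1}-y_i)$ when $t=0$. Hence $\partial g_0/\partial g_i<0$ at $S^*$ for every $i\ge1$. By Hadamard's lemma, $g_0=g_0(S^\circ(t))-\sum_{i\ge1}\tilde\lambda_ig_i$ with analytic $\tilde\lambda_i>0$ near $S^*$. Together with (9), this gives (7).

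The velocities are nonzero by (8). In the auxiliary plane, the tangent lines are $x=0$, $y=1$, and $x=2-(1+\rho_1(0))y$. They have a common point only if $\rho_1(0)=1$, that is, only if $p_1=q_1$. This is not the case. ∎

Fix a small neighborhood $\mathcal U$ of $S^*$ that is a cube in these coordinates. We take it so small that the $\lambda_i$ and the areas of the regular cells lie between positive constants on $\mathcal U$. For small $\tau>0$, put

$$\delta=\tau^\nu,\qquad \mathcal H_\tau=\{S\in\mathcal U:\ S\text{ is feasible},\ 0<t\le2\tau\}.$$

By (7), every $S\in\mathcal H_\tau$ satisfies

$$0<a_i\le C\delta,\qquad \|S-S^\circ(t)\|\le C\delta,\qquad \|S-S^*\|\le C\tau.\tag{10}$$

Let $S_\tau$ have the coordinates $t=\tau$ and $a_1=\dots=a_\ell=c_1\delta$. If $c_1>0$ is a small constant, then (7) gives $a_0\asymp\delta$. So $S_\tau$ is feasible for $0<\tau\le\tau_0$. For $d=2$, we take $S_{\tau_0}$ as the reference grid, with identity boundary data, and put $R_\delta=S_\tau$.

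### 2.4. A Grid in the Cube

Place $\Pi$, by a similarity, inside the open face $x_3=0$ of $[0,1]^3$, and let $V=(0,\frac12,\frac12)$. The pyramid with apex $V$ and base $\Pi$ meets the boundary of the cube only in $V$ and $\Pi$.

Given $S$, replace each interior node $P$ by the *lifted node* $(P+V)/2$ and leave the boundary nodes in place. The cells of the disk then span a surface $\Sigma(S)$.

We use Bing's extension theorem: every finite geometric simplicial complex in $\mathbb R^3$ is a subcomplex of a triangulation of a convex polytope ([15, Theorem I.2.A]; see also the appendix of [16]).

**Lemma 3.** *If $\tau_0$ is small enough, the cube has a triangulation with the following properties.*

(a) *The pyramid is a subcomplex, and all its boundary nodes lie on the boundary of the cube.*

(b) *The cones from $V$ over the triangles of $\Sigma(S_{\tau_0})$ are cells.*

(c) *If only the lifted nodes are moved, to their positions in $\Sigma(S_\tau)$ with $0<\tau\le\tau_0$, then $J_i\asymp\tau^\nu$ for the cones over thin cells and $J_i\ge c$ for all other cells.*

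(d) *Each of the faces $x_1=1$, $x_2=1$, $x_3=1$ is divided into two triangles by a prescribed diagonal.*

**Proof.** We first check that $\Sigma(S^*)$ is embedded. At $S^*$, two distinct points of the disk have the same planar image only if they lie in one thin cell, or both lie in the union of the cells $P_jP_{j-1}O$. A thin cell lifts to a nondegenerate triangle, because two of its vertices are distinct points at one height and the third is at another height. The cells $P_jP_{j-1}O$ lift to the cone from $O$ over a subdivided segment whose line misses $O$. So the lift is injective.

The surface meets the base plane only in $\partial\Pi$. Triangulate $\Pi$ by diagonals. Then $\Sigma(S^*)\cup\Pi$ is a triangulated sphere, and Bing's theorem extends it to a triangulation of the body that it bounds. This triangulation remains embedded and uniformly nondegenerate when $S^*$ is replaced by a nearby $S$.

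If $S$ is feasible, each segment from $V$ to $\Pi$ meets $\Sigma(S)$ exactly once. The body and the cones from $V$ over $\Sigma(S)$ then triangulate the pyramid. Take $S=S_{\tau_0}$. Add a triangulation of the boundary of the cube that contains $V$ and the triangulation of $\Pi$ and satisfies (d), and apply Bing's theorem again.

Finally, as $\tau$ varies, the volume of each cone is a fixed multiple of the area of the corresponding planar cell. This gives (c). ∎

For $d=3$, this triangulation is the reference grid, the boundary data are the identity, and $R_\delta$ is the deformation in (c).

During the minimization, the lifted nodes are free to move in space. Choose affine coordinates with origin $V$ in which the base plane consists of the points $\hat P=(P,1)$. A lifted node whose last coordinate $\eta_P$ is positive can be written as $\eta_P\hat P$. The points $P$ form a planar configuration $S$, which we call the *projection* of $R$. By multilinearity, the cone over a planar cell of area $a_i$ has

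$$J_i=\mathrm{const}_i\cdot a_i(S)\prod\eta_P,\tag{11}$$

where the product is over the interior nodes of that cell. We have $\eta_P\le1$, since feasible nodes stay in the cube. For $d=2$, we put $S=R$ and $\eta_P=1$, so that (11) holds in both dimensions.

## 3. ITERATIVE MINIMIZATION OF THE FUNCTIONAL

### 3.1. The Progress Made in One Step

Primes mark values at the end of a step, and $\Delta$ denotes an increment.

**Lemma 4.** *Let $\tau$ be small, and let $[R,R']$ be a feasible segment all of whose points have projections in $\mathcal H_\tau$. Then*

$$|\Delta t|\le C\delta^{1/2}.\tag{12}$$

*If $\operatorname{rank}(R'-R)\le1$, then*

$$|\Delta t|\le C\delta\min(1,\mu),\qquad \mu=\max_{0\le i\le\ell}\big|\log (J_i'/J_i)\big|.\tag{13}$$

**Proof.** Put $\psi(y)=-y(1+\rho_1(y))$. Then $\psi''(0)=-2\rho_1'(0)\ne0$, because $p_1\ne q_1$. By (8) and (10),

$$|u_1-\psi(y_1)|\le C\delta,\qquad |y_1-t|\le C\delta\qquad\text{on }\mathcal H_\tau .$$

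Central projection and the projective map of Section 2.2 preserve segments, so the point $(u_1,y_1)$ traverses a segment. Apply the first inequality at its two ends and at its midpoint. The corresponding second difference of $\psi$ is $O(\delta)$, so $|\Delta y_1|^2\le C\delta$. This proves (12).

Now let the step have rank one, and put $\zeta=\max_{0\le i\le\ell}|\Delta a_i|\le C\delta$. By Lemma 2 and (10),

$$\Delta S=\dot S^\circ(0)\,\Delta t+O(\zeta+\tau|\Delta t|).\tag{14}$$

All nodes move parallel to one unit vector $Z\in\mathbb R^3$, whose last coordinate is zero if $d=2$. Thus, for each interior node of the planar grid,

$$\eta_P'\,\hat P'\times Z=\eta_P\,\hat P\times Z.\tag{15}$$

In particular, $(\hat P\times\Delta\hat P)\cdot Z=0$. Let $n_P$ be the value of $\hat P\times d\hat P/dt$ along $S^\circ$ at $t=0$. Substituting (14), we obtain

$$(n_P\cdot Z)\,\Delta t=O(\zeta+\tau|\Delta t|).$$

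The vectors $n_{P_0},n_{Q_1},n_{P_1}$ are homogeneous coordinates of the three tangent lines in Lemma 2, so they are linearly independent. Hence $|n_P\cdot Z|\ge c$ for one of them. For small $\tau$, it follows that

$$|\Delta t|+\|\Delta S\|\le C\zeta\le C\delta .\tag{16}$$

It remains to show that $\zeta\le C\delta\mu$ when $\mu\le1$. For $d=2$, this follows at once from (10) and (11).

Let $d=3$. The interior nodes of $S^*$ are distinct, so $\|\hat P\times Z\|\ge c$ for all nodes with at most one exception. For the nonexceptional nodes, (15) and (16) give $\log(\eta_P'/\eta_P)=O(\zeta)$. Let $\chi_i$ be the ratio $\eta_P/\eta'_P$ at the exceptional node if the $i$th cell contains that node, and let $\chi_i=1$ otherwise. By (11), $\chi_ia_i=a_i'(1+O(\mu+\zeta))$. Hence

$$\Delta a_i=(\chi_i-1)a_i+O(\delta\mu+\delta\zeta).$$

On the other hand, (7), (10), and (16) give $\sum_i\lambda_i(S)\Delta a_i=O(\tau\zeta)$. The nonzero numbers $(\chi_i-1)a_i$ all have the same sign, so each of them is $O(\delta\mu+\tau\zeta)$. Therefore $\zeta\le C(\delta\mu+\tau\zeta)$, and $\zeta\le C\delta\mu$ for small $\tau$. ∎

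### 3.2. Lower Bounds on a Fixed Grid

**Theorem 1.** *Let $\nu\ge3$ be an integer. There are a grid of a simple polygon ($d=2$) and a grid of the cube ($d=3$), with identity boundary data, that have the following property. There is a continuous family $R_\delta\in\mathcal F$, $0<\delta\le\delta_0$, such that $m(R_\delta)\asymp\delta$ and $R_{\delta_0}$ is the identity. For every density with Property 1 and all sufficiently small $\delta$,*

$$K_1(R_\delta,1)\ge c\,\delta^{-1/2+1/\nu},\qquad K_2(R_\delta,1)\ge c\,\delta^{-1+1/\nu}.\tag{17}$$

*For density (3), in addition,*

$$K_3(R_\delta,1)\ge c\,\delta^{-2+2/\nu}.\tag{18}$$

*For density (2), bound (18) holds with the right-hand side divided by $\log(1/\delta)$.*

**Proof.** We use the grids of Sections 2.3 and 2.4. Along any continuous feasible path from $R_\delta$, the projection stays in $\mathcal H_\tau$ until $t$ first equals $2\tau$. Indeed, it cannot reach $\partial\mathcal U$ by (10), and it cannot reach $t=0$ by (7). Nor can any $\eta_P$ reach zero: the projection is bounded, so the node would reach $V$ and its cones would degenerate.

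While the projection lies in $\mathcal H_\tau$, we have $m(R)\le C\delta$ by (10) and (11). Lemma 1 then gives $\|\nabla\Phi(R)\|>1$ for small $\delta$. So any process that reaches $\|\nabla\Phi\|\le1$ must first raise $t$ from $\tau$ to $2\tau$.

Cut the process at that moment; the shortened last step stays in its class. If $K$ steps remain, then $\sum_{k=1}^K|\Delta t_k|\ge\tau=\delta^{1/\nu}$. Lemma 4 now gives (17).

For the last two assertions, write $\varphi(A)=\varphi_0(A)+\Gamma(\det A)$, where $\Gamma(J)=-\log J$ for (2) and $\Gamma(J)=\theta/(2J)$ for (3). The function $\varphi_0$ is convex along rank-one lines. For (3), this follows from the convexity of $(A,J)\mapsto\|A\|^d/J$.

Consider a monotone rank-one step and put $\phi(s)=\Phi(R+s\Delta R)$. Since $\phi'(1)\le0$,

$$\Phi(R)-\Phi(R')\ge\phi(0)-\phi(1)+\phi'(1).$$

The right-hand side is additive over the convex summands of $\phi$, and each contributes a nonnegative amount. Keep only the summand $v_i\Gamma(J_i)$ for the cell at which $\mu$ is attained. With $x=J_i/J_i'$, its contribution is

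$$v_i(x-1-\log x)\quad\text{for (2)},\qquad \frac{v_i\theta}{2J_i'}\Big(x-2+\frac1x\Big)\quad\text{for (3)}.\tag{19}$$

Both expressions in parentheses are at least $c\min(1,\mu^2)$, and $J_i'\le C\delta$.

For (3), estimate (13) therefore gives $|\Delta t|^2\le C\delta^3(\Phi(R)-\Phi(R'))$. The total decrease of $\Phi$ is at most $C/\delta$. By the Cauchy–Schwarz inequality,

$$\tau^2\le K\sum_k|\Delta t_k|^2\le CK\delta^2,$$

which is (18). For (2), the factor $\delta^3$ is replaced by $\delta^2$, and the total decrease is at most $C\log(1/\delta)$. ∎

**Remark 1.** The choice of stopping criterion is not essential. The same numbers of steps are needed to reach any fixed energy level, or merely to multiply the smallest Jacobian by a sufficiently large constant. The obstruction is not topological either, since the family $R_\delta$ itself leads to the global minimizer.

### 3.3. Upper Bounds on a Fixed Grid

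Following [1, Section 2.2], let $G$ be obtained from $\nabla\Phi(R)$ by keeping only its longest row. We call exact line search along $-G$, within $\mathcal F$, the *row method*. Its steps have rank one. They are monotone for (2) and (3), by rank-one convexity.

Suppose that the closed ball of radius $r$ about $R$ lies in $\mathcal F$ and that the Hessian of $\Phi$ has norm at most $\Lambda$ there. By Taylor's formula, a step of the row method satisfies

$$\Phi(R)-\Phi(R')\ge\tfrac12\min\big(r\|G\|,\ \|G\|^2/\Lambda\big),\qquad \|G\|^2\ge\|\nabla\Phi(R)\|^2/d.\tag{20}$$

**Theorem 2.** *Fix any grid, any boundary data, and a density with Property 1. For $R\in\mathcal F$, $\delta=m(R)$, and $0<\varepsilon\le1$,*

$$K_1(R,\varepsilon)\le C(\delta^{-1/2}+\varepsilon^{-2}),\qquad K_2(R,\varepsilon)\le C(\delta^{-1}+\varepsilon^{-2}).$$

*For density (3), the row method gives $K_3(R,\varepsilon)\le C(\delta^{-2}+\varepsilon^{-2})$.*

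**Proof.** On a fixed sublevel set of $\Phi$, the numbers $r$ and $\Lambda$ can be chosen constant. As in [1], inequality (20) then shows that the row method finishes in $O(\varepsilon^{-2})$ steps. It is therefore enough to reach a fixed compact subset of $\mathcal F$.

By Hardt's triviality theorem, there are $s_0>0$, a semialgebraic set $Y$, and a semialgebraic homeomorphism

$$\Theta:(0,s_0]\times Y\to\{0<m\le s_0\},\qquad m(\Theta(s,y))=s .$$

We may assume that $\delta<s_0$. Then $R=\Theta(\delta,y)$ is joined to the compact set $\{m\ge s_0\}$ by the curve $\Theta(s,y)$, $\delta\le s\le s_0$. The function $m$ is Lipschitz on bounded sets, so the $c\delta$-neighborhood of this curve lies in $\mathcal F$.

These curves form a semialgebraic family. Each therefore splits into a uniformly bounded number of smooth pieces on which every coordinate of the curve and of its unit tangent is monotone. The length and the total curvature of each piece are at most $C$.

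Cut the pieces into $O(k)$ arcs whose length and total curvature are at most $C/k$. Each chord lies within $C^2/k^2$ of its arc. Taking $k$ to be a large multiple of $\delta^{-1/2}$ proves the first bound.

For the second bound, cut the curve into $O(1/\delta)$ arcs of length less than $c\delta$. Replace each arc by $d$ steps that change one row at a time. All these steps stay in the $c\delta$-neighborhood.

For (3), we have $\Phi\asymp1/m$, so we can take $r=c/\Phi$ and $\Lambda=C\Phi^3$ in (20). By Lemma 1, $\|G\|\ge c\Phi$ as long as $\Phi$ exceeds a fixed level. Each step then lowers $\Phi$ by at least $c/\Phi$, and hence lowers $\Phi^2$ by at least $c$. The fixed level is reached in $O(\delta^{-2})$ steps. ∎

The first two bounds assert the existence of short feasible paths; only the third comes with a practical method. Letting $\nu\to\infty$ in Theorem 1, we obtain the exact exponents.

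**Corollary.** *For density (3) and each $d\in\{2,3\}$, the supremum over grids and boundary data of*

$$\limsup_{\Phi(R)\to\infty}\frac{\log K_j(R,1)}{\log\Phi(R)}$$

*equals $1/2$, $1$, and $2$ for $j=1$, $2$, and $3$, respectively.*

### 3.4. Refinement of the Grid

Fix $\nu\ge3$. Divide the unit cube into cubes of side $h$, and divide each of them into six tetrahedra in the standard way. In the corner cube $[0,h]^3$, use a scaled copy of the grid of Lemma 3 instead. By property (d), the result is a conforming grid. It has $M\asymp h^{-3}$ cells, which are copies of finitely many fixed tetrahedra scaled by $h$. The family is therefore quasi-uniform. The boundary data are the identity.

**Theorem 3.** *Let $0<\gamma\le1$. On all sufficiently fine grids of this family, the following assertions hold, with constants independent of $\gamma$ and $M$.*

(a) *For density (2), there is $R^{(0)}\in\mathcal F$ such that $\Phi(R^{(0)})\le\min\Phi+\gamma$ and*

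$$e^{c\gamma M}\le K_1(R^{(0)},1)\le K_3(R^{(0)},1)\le e^{C\gamma M}.$$

*The upper bound holds for every initial approximation with this energy bound.*

(b) *For density (3), there is $R^{(0)}\in\mathcal F$ with $\Phi(R^{(0)})\le\min\Phi+\gamma$ for which (17) and (18) hold with $\delta^{-1}$ replaced by $\gamma M$.*

*In both cases, $R^{(0)}$ lies in the component of $\mathcal F$ that contains the identity.*

**Proof.** All boundary nodes of the pyramid are fixed. Hence

$$\Phi(R)=h^3\Phi_{\rm pyr}(R_{\rm in}/h)+\Phi_{\rm out}(R_{\rm out}),$$

where $R_{\rm in}$ and $R_{\rm out}$ collect the free nodes inside and outside the pyramid, and $\Phi_{\rm pyr}$ does not depend on $h$. Let $R^{(0)}$ be the scaled deformation $R_\delta$ inside the pyramid and the identity outside it.

The confinement to $\mathcal H_\tau$ and Lemma 4 concern only the cones from $V$, and both are unaffected by scaling. While the projection lies in $\mathcal H_\tau$, Lemma 1 applied to $\Phi_{\rm pyr}$ gives $\|\nabla\Phi\|\ge ch^2\delta^{-\sigma}$. So (17) holds whenever $\delta$ is small and this quantity exceeds 1.

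(a) We have $\Phi(R^{(0)})-\min\Phi\le C_1h^3\log(1/\delta)$. Choose $\delta=\exp(-\gamma h^{-3}/C_1)$. Then $h^2\delta^{-\sigma}\to\infty$ as $h\to0$, and (17) gives the lower bound.

For the upper bound, suppose that $\Phi\le\min\Phi+\gamma$. Then every cell satisfies $-\log J_i\le\varphi(A_i)\le\frac32+C\gamma M$. The entries of $A_i$ and their derivatives with respect to $R$ are $O(1/h)$. For large $M$, inequality (20) thus applies with $1/r$ and $\Lambda$ at most $e^{C\gamma M}$. As long as $\|\nabla\Phi\|>1$, each step of the row method lowers $\Phi$ by at least $e^{-C\gamma M}$, with a larger $C$. The total decrease is at most 1.

(b) We have $\Phi(R^{(0)})-\min\Phi\le C_1h^3/\delta$. Choose $\delta=C_1h^3/\gamma$. Since $\sigma=1$, again $h^2\delta^{-\sigma}\to\infty$, and (17) follows. In the proof of (18), both the volumes in (19) and the total decrease of $\Phi$ acquire the factor $h^3$, which cancels. ∎

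**Remark 2.** The grids of Theorem 3 differ from the standard grid in a bounded number of cells, but these cells are specially designed. We do not know whether such bounds hold on the standard grid itself. The lower bounds also do not cover methods that change the connectivity, follow curved arcs, or pass through tangled grids.
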